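\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hs}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\HS}{\mathrm{HS}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\title{Intrinsic dimension concentration inequalities\\ from the three-lines theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the master theorems of Martinez-Taboada and Ramdas for sums of independent self-adjoint operators. The hypotheses and constants are unchanged, the bounds are uniform over partial sums, and the Hilbert space may be infinite-dimensional. The main step applies Hadamard's three-lines theorem to one scalar function and differentiates the resulting bound at the origin. This step replaces both Lieb's concavity theorem and the trace-norm approximation previously used to carry that theorem to infinite dimensions. No result on operator convexity, operator monotonicity, or quantum entropy is used.
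\end{abstract}

\section{Introduction}

The error in estimating a covariance or kernel operator is typically a sum
\begin{align*}
S_n=X_1+\dots+X_n
\end{align*}
of independent, centered, self-adjoint random operators. The usual matrix tail bounds for $\|S_n\|$ are proportional to the dimension of the space, so they say nothing when that dimension is infinite. Intrinsic dimension bounds use instead the ratio $\tr(V_n)/\|V_n\|$, where $V_n$ is a variance proxy for the sum.

\paragraph{The master theorems.}
Suppose that $\log\E e^{\theta X_i}\preceq\psi(|\theta|)\Delta V_i$ for $|\theta|<\theta_{\max}$, and let $V_n=\sum_i\Delta V_i$. \citet{mr2026a} proved that
\begin{align}\label{eq:intro}
\Pb\Big(\max_{k\le n}\|S_k\|\ge r\Big)\le 2\,\frac{\tr(V_n)}{\sigma^2}\inf_{0\le\theta<\theta_{\max}}e^{\psi(\theta)\sigma^2-\theta r}
\end{align}
whenever $\|V_n\|\le\sigma^2\le\tr(V_n)$, and that $2$ can be lowered to $e/(e-1)$ for the largest eigenvalue. The result has two parts. Their Theorem~4.1 turns a bound on $\E\tr(e^{\theta S_n}-\theta S_n-I)$ into a tail bound, and their Theorem~4.2 supplies the bound on the expected trace. The first part rests on the trace Jensen inequality and the second on Lieb's concavity theorem. Both tools are applied to matrices, and a four-step approximation argument (their Appendix~D) then reaches operators.

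\paragraph{A shorter route.}
We prove both parts from scalar facts and the spectral theorem. Put $K_i=\log\E e^{\theta X_i}$ and consider the random product
\begin{align*}
W(z)=\big(e^{z\theta X_n}e^{-zK_n}\big)\cdots\big(e^{z\theta X_1}e^{-zK_1}\big),\qquad z\in\mathbb{C}.
\end{align*}
It has three properties, none of which requires commutativity or finite dimension:
\begin{itemize}
\item on the line $\re z=0$, it is unitary;
\item on the line $\re z=1/2$, it preserves squared lengths in expectation;
\item at the origin, it equals $I$ and has derivative $\theta S_n-\sum_iK_i$.
\end{itemize}
The three-lines theorem turns the first two properties into an inequality for the derivative, and this inequality gives the required trace bound. For the maximal inequality we use only the real martingales $\langle v,S_kv\rangle$. The whole proof is in Section~\ref{sec:master}.

\section{Related work}

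\paragraph{Intrinsic dimension bounds.}
The matrix Laplace transform method began with \citet{aw2002}. \citet[Lemma~3.4]{tropp2012a} deduced from Lieb's theorem the subadditivity of matrix cumulants, which is the matrix case of Lemma~\ref{lem:key} below. \citet{hkz2012} and \citet{minsker2017} removed the ambient dimension by working with $e^u-u-1$; see also \citet[Chapter~7]{tropp2015}. We keep Minsker's chord bound for the exponential and his use of finite-rank projections with Fatou's lemma. We also keep the two devices by which \citet{mr2026a} obtain their constants: adding one to the test function, and using the hyperbolic cosine for the norm. Their later paper \citep{mr2026b} again works with Lieb's theorem, trace Jensen, and a limiting argument.

\paragraph{Lieb's theorem and complex interpolation.}
\citet{lieb1973} derived the concavity of $A\mapsto\tr\exp(H+\log A)$ from a concavity theorem for matrix powers, which he proved by interpolation; \citet{cz2022} revisit that argument. \citet{epstein1973} gave a proof by Herglotz functions. The short derivations of \citet{tropp2012b} and \citet{carlen2022} start from the joint convexity and the monotonicity of quantum relative entropy, respectively. \citet{hansen2014} treats matrix versions in which the logarithm is compressed.

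The closest work in technique is that of \citet{sbt2017}, who prove a multivariate Golden--Thompson inequality by interpolating products $\prod_je^{zH_j}$. The idea of exploiting the unitarity of such a product on the imaginary axis is taken from them. Their approach has been used to generalize Lieb's theorem \citep{huang2019} and to prove matrix concentration for Markov chains \citep{glss2018,kachaiev2026}. Passing to the endpoint of an interpolation inequality is also how \citet{mhr2017}, building on \citet{beigi2013}, prove monotonicity of relative entropy. Our contribution is the scalar function~\eqref{eq:F}, which yields the probabilistic inequality directly and in any dimension.

\section{Background}

\paragraph{Operators and expectations.}
Let $\hs$ be a separable Hilbert space. We take it to be complex, since complexifying a real space changes none of the hypotheses or conclusions below. All operators are bounded, although the norm of a random operator may be an unbounded random variable. We write $\preceq$ for the Loewner order and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. Positive operators have traces in $[0,\infty]$. For self-adjoint $A$, the numbers $\lambda_{\max}(A)$ and $\|A\|$ are the suprema of $\langle v,Av\rangle$ and $|\langle v,Av\rangle|$ over unit vectors, and
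\begin{align}\label{eq:modulus}
\|e^{zA}v\|^2=\langle v,e^{2(\re z)A}v\rangle,\qquad z\in\mathbb{C}.
\end{align}
Expectations are needed only in the weak sense, $\langle v,(\E X)v\rangle=\E\langle v,Xv\rangle$.

If $L$ is a finite-dimensional subspace with orthogonal projection $P$, the \emph{compression} of $A$ is $A_L:=PA|_L$. It is an operator on $L$, and its functions and traces are computed on $L$.

\paragraph{Two scalar facts.}
The first is Hadamard's theorem \citep[Theorem~12.8]{rudin1987}, and the second is Doob's maximal inequality.

\begin{fact}[Three-lines theorem]\label{fact:lines}
Let $F$ be an entire function that is bounded on the strip $0\le\re z\le1/2$. If $|F|\le M_0$ on $\re z=0$ and $|F|\le M_1$ on $\re z=1/2$, then $|F(x)|\le M_0^{1-2x}M_1^{2x}$ for $0<x<1/2$.
\end{fact}

\begin{fact}[Doob's inequality]\label{fact:doob}
If $T\ge0$ is an integrable random variable and $(\F_k)$ is a filtration, then $s\,\Pb(\max_{k\le n}\E[T\mid\F_k]\ge s)\le\E T$ for all $s\ge0$.
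\end{fact}

\paragraph{The functions $\psi$, $\phi$ and $\varphi$.}
Throughout, $\psi:[0,\theta_{\max})\to[0,\infty)$ is arbitrary; this covers the CGF-like functions of \citet{mr2026a}. Following their notation, let
\begin{align*}
\phi(u):=e^u-u-1,\qquad \varphi(u):=\cosh u-1=\tfrac12\big(\phi(u)+\phi(-u)\big).
\end{align*}
Both functions are convex, nonnegative, zero at the origin, and increasing on $[0,\infty)$. Since $u\le e^{u-1}$ and $e^{-u}>0$,
\begin{align}\label{eq:constants}
\phi(u)+1\ge\frac{e-1}{e}\,e^u,\qquad \varphi(u)+1\ge\frac12\,e^u .
\end{align}

\section{Master theorems}\label{sec:master}

We begin with the passage from an expected trace to a maximal inequality.

\begin{theorem}[{\citealp[Theorem~4.1]{mr2026a}}]\label{thm:master}
Let $X_1,\dots,X_n$ be independent compact self-adjoint random operators with $\E X_i=0$. Let $\sigma>0$ and $d'\ge1$, and consider the condition
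\begin{align}\label{eq:trace}
\E\tr\phi(\theta S_n)+d'\le d'e^{\psi(|\theta|)\sigma^2}.
\end{align}
If it holds for all $\theta\in[0,\theta_{\max})$, then for every $r$,
\begin{align}\label{eq:eig}
\Pb\Big(\max_{k\le n}\lambda_{\max}(S_k)\ge r\Big)\le\frac{e}{e-1}\,d'\inf_{0\le\theta<\theta_{\max}}e^{\psi(\theta)\sigma^2-\theta r}.
\end{align}
If it holds for all $|\theta|<\theta_{\max}$, or for all $\theta\in[0,\theta_{\max})$ with $\phi$ replaced by $\varphi$, then for every $r$,
\begin{align}\label{eq:norm}
\Pb\Big(\max_{k\le n}\|S_k\|\ge r\Big)\le2d'\inf_{0\le\theta<\theta_{\max}}e^{\psi(\theta)\sigma^2-\theta r}.
\end{align}
\end{theorem}

\begin{proof}
The bounds exceed one when $r<0$, so fix $r\ge0$ and $\theta\in[0,\theta_{\max})$. Let $p$ be the probability to be bounded. Take $f=\phi$ for~\eqref{eq:eig} and $f=\varphi$ for~\eqref{eq:norm}, and put $T=\tr f(\theta S_n)$. The hypothesis, averaged over $\pm\theta$ if necessary, gives $\E T+d'\le d'e^{\psi(\theta)\sigma^2}$.

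For a unit vector $v$, Jensen's inequality for the spectral measure of $S_n$ at $v$ gives
\begin{align*}
f(\theta\langle v,S_nv\rangle)\le\langle v,f(\theta S_n)v\rangle\le T.
\end{align*}
The sequence $\langle v,S_kv\rangle$ is a real martingale for the filtration $(\F_k)$ generated by the summands. By conditional Jensen,
\begin{align*}
f(\theta\langle v,S_kv\rangle)\le\E[T\mid\F_k],\qquad k\le n.
\end{align*}
Almost surely this holds on a countable dense set of unit vectors, and hence for all of them. Taking the supremum over $v$ shows that $\max_k\E[T\mid\F_k]\ge f(\theta r)$ on the event in question. Thus $pf(\theta r)\le\E T$ by Fact~\ref{fact:doob}. Since $p\le1\le d'$,
\begin{align*}
p\,\big(f(\theta r)+1\big)\le\E T+d'\le d'e^{\psi(\theta)\sigma^2},
\end{align*}
and~\eqref{eq:constants} completes the proof.
\end{proof}

The substantial task is to verify~\eqref{eq:trace}. The next lemma does this work. Its hypothesis concerns the operators on the whole space, and only its conclusion is compressed.

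\begin{lemma}\label{lem:key}
Let $Y_1,\dots,Y_n$ be independent self-adjoint random operators with sum $Y$. Let $K_1,\dots,K_n$ and $B$ be deterministic self-adjoint operators such that
\begin{align*}
\E e^{Y_i}\preceq e^{K_i}\quad(i\le n),\qquad K:=K_1+\dots+K_n\preceq B.
\end{align*}
Then $\E\tr e^{Y_L}\le\tr e^{B_L}$ for every nonzero finite-dimensional subspace $L$.
\end{lemma}

\begin{proof}
Define
\begin{align*}
W(z):=\big(e^{zY_n}e^{-zK_n}\big)\cdots\big(e^{zY_1}e^{-zK_1}\big).
\end{align*}
Let $\Omega_R=\{\max_i\|Y_i\|\le R\}$, with $R$ large enough that $\Pb(\Omega_R)>0$, and put
\begin{align*}
a:=\E\big[\one_{\Omega_R}\tr e^{Y_L}\big]\in(0,\infty),\qquad b:=\tr e^{B_L}.
\end{align*}
By monotone convergence as $R\to\infty$, it suffices to prove $a\le b$. Consider
\begin{align}\label{eq:F}
F(z):=\E\Big[\one_{\Omega_R}\tr\Big(e^{(1-z)Y_L}\,W(z)_L\,e^{zB_L}\Big)\Big].
\end{align}
The integrand is entire, and on each vertical strip of finite width it is bounded by a deterministic constant. So $F$ is entire, is bounded on such strips, and can be differentiated under the expectation.

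\medskip\noindent\textbf{At the origin.}
We have $W(0)=I$ and $W'(0)=Y-K$. Therefore $F(0)=a$ and
\begin{align*}
F'(0)=\E\Big[\one_{\Omega_R}\tr\Big(e^{Y_L}\big(-Y_L+(Y-K)_L+B_L\big)\Big)\Big]
=\E\Big[\one_{\Omega_R}\tr\big(e^{Y_L}(B-K)_L\big)\Big]\ge0.
\end{align*}

\medskip\noindent\textbf{On the line $\re z=0$.}
Here $W(z)$ is unitary, so $C=e^{-zY_L}W(z)_Le^{zB_L}$ is a contraction. Computing in an eigenbasis of $Y_L$ gives $|\tr(e^{Y_L}C)|\le\tr e^{Y_L}$. Hence $|F(z)|\le a$.

\medskip\noindent\textbf{On the line $\re z=1/2$.}
Let $w$ be a random vector determined by $Y_1,\dots,Y_{i-1}$, and put $u=e^{-zK_i}w$. By~\eqref{eq:modulus} and independence,
\begin{align}\label{eq:step}
\E\|e^{zY_i}e^{-zK_i}w\|^2=\E\langle u,e^{Y_i}u\rangle\le\E\langle u,e^{K_i}u\rangle=\E\|w\|^2 .
\end{align}
Iterating gives $\E\|W(z)v\|^2\le\|v\|^2$ for every fixed $v$. Apply this to the images under $e^{zB_L}$ of an orthonormal basis of $L$, and sum, to get
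\begin{align*}
\E\|W(z)_Le^{zB_L}\|_{\HS}^2\le\|e^{zB_L}\|_{\HS}^2=b.
\end{align*}
Also $\E[\one_{\Omega_R}\|e^{(1-z)Y_L}\|_{\HS}^2]=a$. The Cauchy--Schwarz inequality now gives $|F(z)|\le\sqrt{ab}$.

\medskip
By Fact~\ref{fact:lines}, $\re F(x)\le a\,(b/a)^x$ for $0<x<1/2$. The two sides agree at $x=0$, so their derivatives there satisfy
\begin{align*}
0\le F'(0)\le a\log(b/a).
\end{align*}
Thus $a\le b$.
\end{proof}

\begin{theorem}[{\citealp[Theorem~4.2]{mr2026a}}]\label{thm:mgf}
Let $X_1,\dots,X_n$ be independent compact self-adjoint random operators with $\E X_i=0$, and let $\Delta V_i\succeq0$ be deterministic and trace-class. Suppose that, for all $i$ and all $|\theta|<\theta_{\max}$, the expectation $\E e^{\theta X_i}$ is a bounded operator and
\begin{align}\label{eq:mgf}
\log\E e^{\theta X_i}\preceq\psi(|\theta|)\Delta V_i .
\end{align}
Let $V_n=\sum_{i\le n}\Delta V_i$, and let $\sigma>0$ satisfy $\|V_n\|\le\sigma^2\le\tr(V_n)$. Then~\eqref{eq:trace} holds for all $|\theta|<\theta_{\max}$ with $d'=\tr(V_n)/\sigma^2$. Consequently, so do~\eqref{eq:eig} and~\eqref{eq:norm}.
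\end{theorem}

\begin{proof}
Fix $\theta$, and write $S=S_n$, $V=V_n$ and $t=\psi(|\theta|)$. Since $\E e^{\theta X_i}\succeq I+\theta\E X_i=I$, the operator $K_i=\log\E e^{\theta X_i}$ is bounded. Apply Lemma~\ref{lem:key} with $Y_i=\theta X_i$ and $B=tV$. As $\E\tr S_L=0$,
\begin{align}\label{eq:compressed}
\E\tr\phi(\theta S_L)=\E\tr\big(e^{\theta S_L}-I_L\big)\le\tr\big(e^{tV_L}-I_L\big)\le d'\big(e^{t\sigma^2}-1\big).
\end{align}
The last step applies the chord bound $e^{tx}-1\le(x/\sigma^2)(e^{t\sigma^2}-1)$, valid on $[0,\sigma^2]$, to the eigenvalues of $V_L$, whose sum is at most $\tr V$.

If $\dim\hs<\infty$, take $L=\hs$. Otherwise, let $P_N$ project onto the span $L_N$ of the first $N$ vectors of an orthonormal basis $(e_j)$. Since $S$ is compact, $P_NSP_N\to S$ in operator norm, and so $\phi(\theta P_NSP_N)\to\phi(\theta S)$. These operators are positive. Fatou's lemma for their diagonal entries, together with $\phi(0)=0$, gives
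\begin{align*}
\E\tr\phi(\theta S)\le\liminf_{N}\E\sum_j\langle e_j,\phi(\theta P_NSP_N)e_j\rangle=\liminf_N\E\tr\phi(\theta S_{L_N}).
\end{align*}
Now~\eqref{eq:compressed} yields~\eqref{eq:trace}.
\end{proof}

\section{Concentration inequalities}

Particular tail bounds follow by choosing $\psi$ and $\theta$. We illustrate this with Corollaries~5.2 and~5.3 of \citet{mr2026a}. Each has a version for $\lambda_{\max}$ with $e/(e-1)$ in place of $2$.

\begin{corollary}[Sub-Gaussian inequality]
In the setting of Theorem~\ref{thm:mgf}, let $\psi(\theta)=\theta^2/2$ and $\theta_{\max}=\infty$. For $r\ge0$,
\begin{align*}
\Pb\Big(\max_{k\le n}\|S_k\|\ge r\Big)\le2\,\frac{\tr(V_n)}{\sigma^2}\exp\Big(-\frac{r^2}{2\sigma^2}\Big).
\end{align*}
\end{corollary}

\begin{corollary}[Bennett's inequality]
Let the $X_i$ be independent, centered, compact and self-adjoint, with $\|X_i\|\le c$. Put $V_n=\sum_i\E X_i^2$, and suppose that $\sigma>0$ and $\|V_n\|\le\sigma^2\le\tr(V_n)<\infty$. With $h(u)=(1+u)\log(1+u)-u$, for $r\ge0$,
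\begin{align*}
\Pb\Big(\max_{k\le n}\|S_k\|\ge r\Big)\le2\,\frac{\tr(V_n)}{\sigma^2}\exp\Big(-\frac{\sigma^2}{c^2}\,h\Big(\frac{cr}{\sigma^2}\Big)\Big).
\end{align*}
\end{corollary}

The standard computations are in Appendix~\ref{app:cor}. The Hoeffding inequality of \citet{mr2026a} verifies~\eqref{eq:trace} by a separate argument with exchangeable pairs, which we do not revisit.

\section{Comparison to existing work: what is no longer needed}

\paragraph{The approximation argument.}
\citet{mr2026a} compress each summand and then apply Lieb's theorem. This produces the cumulants $\log\E e^{\theta P_NX_iP_N}$, whereas~\eqref{eq:mgf} concerns $\log\E e^{\theta X_i}$. To connect the two, they show that the summands are Hilbert--Schmidt and find an integrable dominating trace. They then prove trace-norm convergence of the moment generating functions, of their logarithms, and of the exponential of the summed logarithms. A further limit shows that $\tr f(\theta S_k)$ is a submartingale.

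In Lemma~\ref{lem:key}, the product $W(z)$ is formed on $\hs$ and compressed afterwards. Compression is linear and does not increase norms, so it respects the derivative and both boundary estimates. The cumulants are therefore never approximated. The trace submartingale is also unnecessary, because the proof of Theorem~\ref{thm:master} takes a trace only at time $n$.

\paragraph{Lieb's theorem.}
Lieb's theorem is now a consequence of the proof. Take $L=\hs$ finite-dimensional, $Y_1=H$ fixed, and $Y_2=\log A$ for a positive definite random matrix $A$ with two values. Lemma~\ref{lem:key} then reads
\begin{align*}
\E\tr\exp(H+\log A)\le\tr\exp(H+\log\E A),
\end{align*}
which is the concavity statement. So even for matrices, the argument removes the one deep input of the earlier proofs.

\paragraph{Multivariate trace inequalities.}
The matrix case of Lemma~\ref{lem:key} could also be deduced from~\eqref{eq:step} and \citet[Corollary~3.3]{sbt2017}. That corollary is proved with Stein--Hirschman interpolation of Schatten norms and the Lie--Trotter formula. Hirschman's kernel would be needed on that route, since an expectation can be exchanged with an integral over the boundary but not with a supremum. In~\eqref{eq:F} the expectation is taken before interpolating, so the supremum in Fact~\ref{fact:lines} suffices. The factor $e^{(1-z)Y_L}$ plays the part of the dual element in the Riesz--Thorin proof, and the product rule takes the place of the Lie--Trotter formula.

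\section{Concentration under martingale dependence}

The same proof covers martingales whose total conditional cumulant has a deterministic bound.

\begin{corollary}
Let $X_1,\dots,X_n$ be compact self-adjoint martingale differences for a filtration $(\F_i)$. Let $V\succeq0$ be deterministic, with $\sigma>0$ and $\|V\|\le\sigma^2\le\tr V<\infty$. Suppose that for each $|\theta|<\theta_{\max}$ there are $\F_{i-1}$-measurable self-adjoint operators $K_i$ such that, for every $v\in\hs$, almost surely,
\begin{align*}
\E\big[\langle v,e^{\theta X_i}v\rangle\mid\F_{i-1}\big]\le\langle v,e^{K_i}v\rangle,\qquad\sum_{i\le n}K_i\preceq\psi(|\theta|)V.
\end{align*}
Then~\eqref{eq:eig} and~\eqref{eq:norm} hold with $d'=\tr(V)/\sigma^2$.
\end{corollary}

\begin{proof}
The first hypothesis extends to $\F_{i-1}$-measurable vectors $v$ with countably many values, and then to all $\F_{i-1}$-measurable vectors by separability and conditional Fatou. This gives~\eqref{eq:step} for $Y_i=\theta X_i$ and $\F_{i-1}$-measurable $w$, which was the only use of independence in Lemma~\ref{lem:key}. Its proof therefore applies with $B=\psi(|\theta|)V$, once the condition $\max_i\|K_i\|\le R$ is added to $\Omega_R$. The rest of Section~\ref{sec:master} uses only that $\langle v,S_kv\rangle$ is a mean-zero martingale.
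\end{proof}

This differs from Theorem~7.1 of \citet{mr2026a}, which allows a random variance process constrained only through its largest eigenvalue and has a different prefactor.

\section{Conclusion}

The bound~\eqref{eq:intro} and its one-sided version follow from the three-lines theorem and the scalar inequalities of Cauchy--Schwarz, Jensen and Doob. Noncommutativity is handled by a single ordered product of exponentials, and that product behaves in the same way in finite and infinite dimension. Martinez-Taboada and Ramdas ask whether the inflated prefactor in their martingale bound is necessary. Our argument does not settle this, because the estimate on $\re z=1/2$ requires $B$ to be fixed in advance.

\appendix

\section{Proofs of corollaries}\label{app:cor}

\paragraph{Sub-Gaussian inequality.}
Take $\theta=r/\sigma^2$ in~\eqref{eq:norm}.

\paragraph{Bennett's inequality.}
Let $\psi(\theta)=\phi(c\theta)/c^2$. Comparing power series gives $e^{\theta x}\le1+\theta x+\psi(|\theta|)x^2$ for $|x|\le c$. Hence, with $K_i=\psi(|\theta|)\E X_i^2$,
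\begin{align*}
\E e^{\theta X_i}\preceq I+K_i\preceq e^{K_i}.
\end{align*}
Lemma~\ref{lem:key} applies to these $K_i$ with $B=\psi(|\theta|)V_n$, so the proof of Theorem~\ref{thm:mgf} gives~\eqref{eq:trace} with $d'=\tr(V_n)/\sigma^2$. Take $\theta=c^{-1}\log(1+cr/\sigma^2)$ in~\eqref{eq:norm}.

\end{document}
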